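# A Short Proof That an Inverse Lipschitz Decoder Controls Posterior Collapse

Claude

*Autonomous unpublished manuscript*

## Abstract

A variational autoencoder (VAE) suffers from posterior collapse when observing the data barely changes the law of the latent variable. Kinoshita et al. (2023) proved that an exponential-family decoder built from an inverse Lipschitz Brenier map yields a lower bound on the relative Fisher information divergence between the prior and the posterior. In this work, we give a simpler proof of their theorem, with the same constant and no additional hypothesis. We move the latent variable a small step against the residual of the sufficient statistic, and the non-negativity of the Kullback-Leibler (KL) divergence forces the log-likelihood to drop. The argument differentiates neither the decoder network nor the log-partition function, and it involves no matrix.

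## 1 Introduction

### 1.1 Background and Organization

VAEs describe data through a latent variable and a neural decoder (Kingma & Welling, 2014; Rezende et al., 2014). The latent variable is useful as a representation only if its posterior differs from its prior. Kinoshita et al. (2023) quantified this difference. Their main theorem bounds the relative Fisher information divergence from below by $L^2$ times a mean squared residual, where $L$ is the inverse Lipschitz constant of the decoder.

Their proof computes the gradient of the log-likelihood exactly and then estimates it. This takes the formula for the gradient of the log-partition function, the chain rule through the decoder, a Hessian bound and a matrix inequality. However, a gradient can be bounded from below without being computed: it is enough to find one direction in which the function falls quickly. We show that the residual supplies such a direction.

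### 1.2 Contributions

- We prove the main theorem of Kinoshita et al. (2023, Theorem 3.4) in full by comparing the likelihood at two points. The proof, in Appendix A.1, is self-contained.
- The proof uses only a first-order monotonicity inequality for the decoder, and no Jacobian of the decoder has to exist.
- The same comparison gives their empirical bound and their inequality for latent spaces of lower dimension.

### 1.3 Related Works

Wang et al. (2021) tied exact posterior collapse to non-identifiability of the latent variable and proposed decoders made of Brenier maps. The closest work to ours is that of Kinoshita et al. (2023), who made this approach quantitative. The setting, the bounds of Section 3 and the opening use of Bayes' rule are theirs, and their proof is the only earlier one that we know. Later, Kinoshita & Toyoizumi (2024) studied parameterizations of bi-Lipschitz networks. Song et al. (2025) considered locally bi-Lipschitz Gaussian decoders, with a KL estimate under a Laplace approximation.

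Related gradient bounds occur in optimization. Wang et al. (2024) construct strongly monotone layers and show that the squared norm of an inverse Lipschitz network satisfies the Polyak-Łojasiewicz inequality. For a Gaussian decoder of unit variance, this is the pointwise form of the bound studied here. D'Orazio et al. (2024) treat more general compositions through the singular values of the Jacobian.

Our ingredients are classical. The two-point inequality (4) below is the tangent inequality for an exponential family. It is usually obtained from the gradient and convexity of the log-partition function (see Wainwright & Jordan, 2008; Daudel et al., 2021, Lemma 7), whereas we read it off from Gibbs' inequality. Measuring a gradient by a rate of decrease is standard in the theory of slopes (Ambrosio et al., 2005). Our contribution is to combine these two ideas along the residual direction.

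**Organization.** Section 2 recalls the model. Section 3 states the results and compares the two proofs, and Section 4 concludes. Appendix A contains the proofs, and Appendix B settles a point of terminology.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm. An exponential family has probability densities
$$\mathrm{EF}_T(x\mid\xi)=h(x)\exp\{T(x)^\top\xi-A(\xi)\}$$
with respect to a fixed measure, where $T(x),\xi\in\mathbb R^t$. All of them are positive exactly on $\{h>0\}$.

## 2 Preliminaries

### 2.1 Variational Autoencoders

Data $x_1,\dots,x_n$ are modeled by
$$z_i\sim p(z),\qquad x_i\sim p_\theta(x\mid z_i),\tag{1}$$
where the prior $p(z)$ is a density on $\mathbb R^l$. The posterior is given by Bayes' rule,
$$p_\theta(z\mid x_i)=\frac{p_\theta(x_i\mid z)\,p(z)}{p_\theta(x_i)},\qquad p_\theta(x_i)=\int p_\theta(x_i\mid z)\,p(z)\,\mathrm dz.$$

### 2.2 Posterior Collapse

Following Kinoshita et al. (2023), we study the exact posterior rather than a variational approximation.

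**Definition 2.1.** Given a discrepancy $d$ and $\epsilon\ge0$, the model has an *$\epsilon$-posterior collapse* if $d(p_\theta(z\mid x_i),p(z))\le\epsilon$ for every $i$.

A lower bound on the discrepancy therefore excludes collapse at every smaller level $\epsilon$.

## 3 Theoretical Analysis

### 3.1 Assumptions and Problem Setting

#### 3.1.1 Generative Model

**Definition 3.1.** Let $L\ge0$. A map $f:\mathbb R^l\to\mathbb R^l$ is *$L$-inverse Lipschitz* if $\|f(z)-f(w)\|\ge L\|z-w\|$ for all $z,w$. It is *$L$-strongly monotone* if
$$(f(z)-f(w))^\top(z-w)\ge L\|z-w\|^2\quad\text{for all }z,w.\tag{2}$$

A *Brenier map* is the gradient of a real-valued convex function. Kinoshita et al. take their $L$-inverse Lipschitz Brenier maps to be gradients of $L$-strongly convex functions (see their Section 3.1.1 and Lemma A.4). The hypothesis of their main theorem is thus the following.

**Assumption 3.2.** We have $l=t$ and $p_\theta(x\mid z)=\mathrm{EF}_T(x\mid f_\theta(z))$, where $f_\theta=\nabla G_\theta$ and $G_\theta(z)-L\|z\|^2/2$ is convex. The set of such parameters $\theta$ is denoted by $\Theta_L$.

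Asking only that $f_\theta$ be both a Brenier map and $L$-inverse Lipschitz gives the same class of decoders (Appendix B).

#### 3.1.2 Criterion

**Definition 3.3.** The *relative Fisher information divergence* is
$$F(p\,\|\,q):=\int\|\nabla\log p(z)-\nabla\log q(z)\|^2\,p(z)\,\mathrm dz.$$

We presuppose only what gives the statements below a meaning. Namely, $0<p_\theta(x_i)<\infty$, and at prior-almost every $z$ the log-prior and log-posterior are differentiable and $\mathbb E_{p_\theta(x\mid z)}[T(x)]$ exists. Integrals of non-negative functions may be infinite.

### 3.2 Theoretical Guarantee

**Theorem 3.4** (Kinoshita et al., 2023). *Under model (1) and Assumption 3.2, for every $i$ and every $\theta\in\Theta_L$,*
$$F\big(p(z)\,\|\,p_\theta(z\mid x_i)\big)\ \ge\ L^2\int\big\|T(x_i)-\mathbb E_{p_\theta(x\mid z)}[T(x)]\big\|^2p(z)\,\mathrm dz.\tag{3}$$

The proof is given in Appendix A.1.

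*Remark 3.5.* Let $r=T(x_i)-\mathbb E_{p_\theta(x\mid z)}[T(x)]$ be the residual. The argument rests on one line, valid for every $s>0$:
$$\log\frac{p_\theta(x_i\mid z)}{p_\theta(x_i\mid z-sr)}\ \ge\ \big(f_\theta(z)-f_\theta(z-sr)\big)^\top r\ \ge\ sL\|r\|^2 .$$
The gap in the first inequality is a KL divergence, and the second inequality is (2). The log-likelihood thus loses at least $sL\|r\|^2$ over a distance $s\|r\|$, so its slope is at least $L\|r\|$. This estimate is pointwise. Integrating it against the posterior instead gives the corresponding bound for $F(p_\theta(z\mid x_i)\,\|\,p(z))$.

The empirical version (their Theorem 3.7) needs no further idea.

**Theorem 3.6** (Kinoshita et al., 2023). *Under model (1) and Assumption 3.2, for every $\theta\in\Theta_L$,*
$$\int\Big\|\frac1n\sum_{i=1}^n\nabla_z\log p_\theta(z\mid x_i)-\nabla_z\log p(z)\Big\|^2p(z)\,\mathrm dz\ \ge\ L^2\int\Big\|\frac1n\sum_{i=1}^nT(x_i)-\mathbb E_{p_\theta(x\mid z)}[T(x)]\Big\|^2p(z)\,\mathrm dz.$$

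The proof is given in Appendix A.2.

**General Case.** For $l<t$, the decoder of Kinoshita et al. has the form $f_\theta=g_\theta\circ f^{(1)}_\theta$ with $g_\theta(u)=f^{(2)}_\theta(B^\top u)$, where $B^\top$ pads a vector with zeros. Their bound for this case contains a Jacobian in its statement, so here we use differentiability, as they do.

**Theorem 3.7.** *Under model (1), let $p_\theta(x\mid z)=\mathrm{EF}_T\big(x\mid g_\theta(f^{(1)}_\theta(z))\big)$. Suppose that $f^{(1)}_\theta:\mathbb R^l\to\mathbb R^l$ is differentiable and $L_1$-strongly monotone, and that $g_\theta:\mathbb R^l\to\mathbb R^t$ is differentiable. Let $M(z)$ be the Jacobian of $g_\theta$ at $f^{(1)}_\theta(z)$. Then*
$$F\big(p(z)\,\|\,p_\theta(z\mid x_i)\big)\ \ge\ L_1^2\int\big\|M(z)^\top\big(T(x_i)-\mathbb E_{p_\theta(x\mid z)}[T(x)]\big)\big\|^2p(z)\,\mathrm dz.$$

The proof is given in Appendix A.3. Taking the infimum of the right-hand side over $\theta$ gives the inequality in their Theorem A.7.

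### 3.3 Discussion

The original proof is already short, and the saving lies mainly in what must be established along the way. Both proofs begin with Bayes' rule. After that, they compare as follows.

| Step | Kinoshita et al. (2023) | Appendix A.1 |
|---|---|---|
| Bringing in the mean of $T$ | $\nabla A=\mathbb E[T]$, quoted as their Lemma A.3, which rests on differentiation under the integral sign | $\log u\ge1-1/u$ |
| Using convexity | Hessian bound $\nabla^2G_\theta\succeq LI$, their Lemma A.4 | Sum of two tangent inequalities |
| Passing through the decoder | Chain rule for $T^\top f_\theta$ and $A\circ f_\theta$ | Substitution $w=z-sr$ |
| Extracting $L^2$ | $J\succeq LI$ implies $JJ^\top\succeq L^2I$ | Cauchy-Schwarz for two vectors |

Since the decoder enters only through (2), Theorems 3.4 and 3.6 hold for every $L$-strongly monotone $f_\theta$, under the conventions of Section 3.1.2. This includes maps that are not gradients, as well as subgradient selections of non-smooth strongly convex functions.

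The constant $L^2$ is optimal. For $p_\theta(x\mid z)=\mathcal N(x;Lz,I)$ and $T(x)=x$, the gradient of the log-likelihood is $L(x_i-Lz)$, so (3) is an equality.

We do not revisit the separate claims of Kinoshita et al. on strict growth of the infimum bounds in the inverse Lipschitz constant, or their conditional passage to KL divergence.

## 4 Conclusion

The Fisher divergence bound for inverse Lipschitz decoders follows from comparing the likelihood at $z$ and at $z-sr$. Gibbs' inequality and the monotonicity of the decoder bound the drop between these two points, and this gives the theorem with its optimal constant.

## A Proof of Theorems

Throughout this appendix, $\theta$ is fixed and omitted.

### A.1 Proof of Theorem 3.4

*Proof.* The convex function $G(z)-L\|z\|^2/2$ has gradient $f(z)-Lz$. Adding its tangent inequalities at $z$ and at $w$ gives (2).

Put $\ell(z)=\log p(x_i\mid z)$. By Bayes' rule, $\nabla\ell(z)=\nabla\log p(z\mid x_i)-\nabla\log p(z)$ at prior-almost every $z$. Fix such a $z$, write $\mathbb E$ for the mean over $x\sim p(x\mid z)$, and let $r=T(x_i)-\mathbb E[T(x)]$.

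For any $w$, the log-ratio $\Lambda(x)=\log\frac{p(x\mid z)}{p(x\mid w)}$ equals $(f(z)-f(w))^\top T(x)$ plus a term free of $x$. Since $\log u\ge1-1/u$, we have $\mathbb E[\Lambda]\ge1-\mathbb E\big[\frac{p(x\mid w)}{p(x\mid z)}\big]=0$. Hence
$$\ell(z)-\ell(w)=\Lambda(x_i)\ \ge\ \Lambda(x_i)-\mathbb E[\Lambda]=(f(z)-f(w))^\top r.\tag{4}$$

Take $w=z-sr$ with $s>0$. By (2), the right-hand side is at least $sL\|r\|^2$, so
$$\|\nabla\ell(z)\|\,\|r\|\ \ge\ \nabla\ell(z)^\top r=\lim_{s\downarrow0}\frac{\ell(z)-\ell(z-sr)}{s}\ \ge\ L\|r\|^2.\tag{5}$$
Thus $\|\nabla\ell(z)\|\ge L\|r\|$, which also holds when $r=0$. Squaring and integrating against $p(z)$ gives (3). ∎

### A.2 Proof of Theorem 3.6

*Proof.* Averaging (4) over $i$ shows that it also holds with
$$\ell(z)=\frac1n\sum_{i=1}^n\log p(x_i\mid z),\qquad r=\frac1n\sum_{i=1}^nT(x_i)-\mathbb E[T(x)].$$
Take $w=z-sr$ for this $r$. Then (5) gives $\|\nabla\ell(z)\|\ge L\|r\|$. By Bayes' rule, $\nabla\ell(z)=\frac1n\sum_i\nabla\log p(z\mid x_i)-\nabla\log p(z)$. It remains to square and integrate. ∎

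### A.3 Proof of Theorem 3.7

*Proof.* Keep $\ell$, $z$ and $r$ as in Appendix A.1. The derivation of (4) used no property of $f$, so (4) holds for $f=g\circ f^{(1)}$. Put $v=M(z)^\top r$, $w=z-sv$ and $\Delta=f^{(1)}(z)-f^{(1)}(w)$. Differentiability gives $\Delta=O(s)$ and $f(z)-f(w)=M(z)\Delta+o(s)$ as $s\downarrow0$. By (4) and the strong monotonicity of $f^{(1)}$,
$$\ell(z)-\ell(z-sv)\ \ge\ \Delta^\top v+o(s)\ \ge\ sL_1\|v\|^2+o(s).$$
As in (5), this yields $\|\nabla\ell(z)\|\ge L_1\|v\|$. Squaring and integrating finishes the proof. ∎

## B Inverse Lipschitz Brenier Maps

This appendix is not used in Appendix A. It confirms that Assumption 3.2 loses nothing if the phrase "inverse Lipschitz Brenier map" is read literally. The fact is a form of the known duality between strong convexity and Lipschitz gradients (see Goebel & Rockafellar, 2008), and we include a direct proof.

**Proposition B.1.** *Let $G:\mathbb R^l\to\mathbb R$ be convex and differentiable. Then $\nabla G$ is $L$-inverse Lipschitz if and only if $G(z)-L\|z\|^2/2$ is convex.*

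*Proof.* The "if" part follows from (2) and the Cauchy-Schwarz inequality. For the converse, we may assume $L>0$. Fix $z$ and $0<c<L$, and let $w$ minimize
$$\Phi(y)=G(y)-G(z)-\nabla G(z)^\top(y-z)-\tfrac c2\|y-z\|^2$$
over a closed ball centered at $z$. First-order optimality gives $\nabla\Phi(w)=-\lambda(w-z)$ for some $\lambda\ge0$, that is,
$$\nabla G(w)-\nabla G(z)=(c-\lambda)(w-z).$$
If $w\ne z$, the monotonicity of $\nabla G$ forces $c-\lambda\ge0$. Then $\|\nabla G(w)-\nabla G(z)\|\le c\|w-z\|<L\|w-z\|$, a contradiction. So $w=z$, and $\Phi\ge0$ on the ball. Since the radius and $c<L$ are arbitrary,
$$G(y)\ge G(z)+\nabla G(z)^\top(y-z)+\tfrac L2\|y-z\|^2\quad\text{for all }y,z.$$
This says that $G-L\|\cdot\|^2/2$ lies above all its tangent planes, so it is convex. ∎
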